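# Compressed Sensing of Simultaneous Low-Rank, Sparse and Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golbabaee and Vandergheynst proposed extending their work on low-rank joint-sparse matrices to positive semidefinite (PSD) matrices whose nonzero entries may lie anywhere. We determine how far this extension can go. Consider $n\times n$ PSD matrices with rank at most $r$ and at most $s$ nonzero entries, where $4r\le\sqrt s\le n$. We prove that order $r\sqrt s+k\log(en/k)$ measurements, with $k=\min(n,\lfloor\sqrt{rs}\rfloor)$, are necessary and sufficient for restricted isometry on differences of such matrices. Up to logarithms, earlier results give $\min(s,rn,r^{3/2}\sqrt s)$.

We then design $O(r\sqrt s\log^8 n)$ random noiseless measurements and a polynomial-time decoder. Given a bound on the sparse and low-rank approximation errors of a fixed PSD matrix, the decoder succeeds with probability $0.9$. It is exact on the model, and otherwise its error involves the square root of that bound. No scheme with fewer than order $\min(s,rn)/\log n$ measurements can avoid the square root.

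Finally, consider PSD matrices with trace at most $1$ and $\ell_1$ norm at most $B$, with $n\gtrsim B^2$. Up to logarithms, a small error $\epsilon\ge1/B$ costs $B/\epsilon^3$ randomized measurements, but $B^2/\epsilon^2$ if one operator must serve all matrices.

## I. Introduction

Let $X$ be an $n\times n$ PSD matrix of rank $r$ with $s$ nonzero entries. If these entries fill a $\sqrt s\times\sqrt s$ block, then $X$ is joint-sparse and has about $r\sqrt s$ degrees of freedom. In general they can spread over $\sqrt{rs}$ rows, and the zeros can come from cancellations between dense factors. It is then unclear how much the two structures together restrict $X$.

Golbabaee and Vandergheynst [1] proved a restricted isometry property (RIP) for low-rank joint-sparse matrices, at a sampling rate close to their degrees of freedom. They also stated an error bound that is linear in two approximation errors, one for each structure. Their conclusion proposes the low-rank, entrywise sparse and PSD model as an extension. This leads to three questions:

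- How many measurements does this model need?
- Can a tractable decoder reach that number?
- Which error bound is possible when the two structures hold only approximately?

Throughout, $r,s,n$ are positive integers with

$$4r\le\sqrt s\le n. \tag{1}$$

We show that the number of measurements required for RIP is, up to constant factors,

$$m_0=r\sqrt s+k\log(en/k),\qquad k=\min\big(n,\lfloor\sqrt{rs}\rfloor\big). \tag{2}$$

A polynomial-time decoder reaches this number up to logarithms, for each fixed matrix and with designed noiseless measurements. A linear error bound, however, is impossible until the number of measurements is within a logarithmic factor of $\min(s,rn)$, the cost of using one structure alone. We give the bound that replaces it.

Condition (1) covers the range in which rank helps, since $m_0$ is already of order at least $s$ when $r$ is of order $\sqrt s$. Positivity is essential: the symmetric matrices $e_1x^\top+xe_1^\top$ have rank at most two and encode arbitrary $\lfloor s/2\rfloor$-sparse vectors.

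### A. Application to Covariance Sketching and Sparse PCA

The covariance of $n$ variables driven by $r$ latent factors belongs to our model when most pairs of variables are uncorrelated. Sparse factor loadings are not required.

The convex counterpart of the model is

$$\mathcal K_B=\{X\succeq0:\ \operatorname{Tr}X\le1,\ \|X\|_1\le B\}.$$

Its unit-trace slice is the feasible set of the standard semidefinite relaxation of sparse PCA [9]. Corollary 1 determines, up to logarithms, the cost of sensing this set for $\epsilon\ge1/B$ and $n\gtrsim B^2$. The two norm constraints together give a polynomial saving under randomized sampling, and at most a logarithmic saving under a uniform guarantee.

### B. Paper Organization

Section II reviews earlier bounds. Section III describes the sampling operator and the decoder. Section IV states the guarantees and the lower bounds, and Section V proves them. Section VI constructs the sketch on which the decoder relies.

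### C. Notations

We write $\|X\|$, $\|X\|_F$ and $\|X\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms, and $X^\dagger$ for the pseudoinverse. The submatrix with rows $I$ and columns $J$ is $X_{I,J}$. A single index set selects rows. We put $\ell=\log n$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The model set $\Sigma_{r,s}$ consists of the $n\times n$ PSD matrices with rank at most $r$ and at most $s$ nonzero entries. For $X\succeq0$, let $\sigma_s(X)$ be the $\ell_1$ norm of all but its $s$ largest entries in magnitude. Let $\tau_r(X)$ be the sum of all but its $r$ largest eigenvalues. The analogue of the two-term approximation error in [1] is

$$e_{r,s}(X)=\frac{\sigma_s(X)}{\sqrt s}+\frac{\tau_r(X)}{\sqrt r}.$$

It vanishes exactly on $\Sigma_{r,s}$. Running times count real arithmetic operations.

## II. Compressed Sensing

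We observe $y=\mathcal A(X)\in\mathbb R^m$ for a linear map $\mathcal A$. The following approaches apply to $\Sigma_{r,s}$.

*1) Recovery from One Structure.* Minimizing the $\ell_1$ norm takes $O(s\log n)$ Gaussian measurements [3]. Minimizing the nuclear norm takes $O(rn)$ [4].

*2) Combinations of Norms.* Oymak et al. [2] showed that, in the worst case, combining norms gives essentially no improvement over the better single norm. Their bound is incompatible with the convex recovery theorem stated in [1], and we do not use that theorem.

*3) Joint-Sparse Recovery.* Matrices of rank $r$ supported on a $k\times k$ block can be recovered efficiently from $O(rk\log(en/k))$ nested measurements [5], [6]. This is the closest earlier work.

A matrix in $\Sigma_{r,s}$ can have about $\sqrt{rs}$ nonzero rows, so this approach costs $r^{3/2}\sqrt s$ up to logarithms. For $r=s^{1/3}$ and $n=s$, all the bounds above are at least of order $s$, whereas (2) is of order $s^{5/6}$. Truncating the rows and then the rank also produces a term of order $\epsilon^{-4}$ in a recent entropy bound for a convex body related to $\mathcal K_B$ [10, Lemma G.2]. Our sampling rate for $\mathcal K_B$ scales as $\epsilon^{-3}$.

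*4) Sparse Factorizations.* The models of [7], [8] assume a decomposition into sparse rank-one terms. We assume only that the matrix itself is sparse.

## III. Low-Rank, Sparse and PSD Matrix Approximation

Keep each column of $X\in\Sigma_{r,s}$ with probability $p$. The sampled columns contain about $ps$ nonzero entries, so sparse recovery finds them. By positivity, they determine all but about $r/p$ rows of $X$. What remains is low-rank and joint-sparse, and costs about $r^2/p$ measurements. The total $ps+r^2/p$ is smallest at $p=r/\sqrt s$.

For approximate structure, this plan needs control of the error in the sampled columns in spectral norm. We use two sketches.

**CountSketch** [11]. For vectors of length at most $n^2$ and an integer $M\ge1$, there are a random linear map with $O(M\ell)$ rows and a polynomial-time estimate $\bar x$ such that, for each fixed $x$,

$$\|\bar x-x\|_\infty\le \|x-x_{[M]}\|_2/\sqrt M \tag{3}$$

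with probability at least $1-n^{-\beta}$. Here $x_{[M]}$ keeps the $M$ largest entries in magnitude, and $\beta$ is any fixed constant, which we take large. Comparing the supports of $x_{[M]}$ and $\bar x_{[M]}$ gives the standard consequence

$$\|\bar x_{[M]}-x\|_2\le5\|x-x_{[M]}\|_2. \tag{4}$$

For the second sketch, give an entry $z$ the *weight* $\min(|z|/\nu,1)$, where $\nu>0$. A *line* is a row or a column, and its weight is the sum of the weights of its entries.

**Lemma 1 (halving sketch).** *Let $M\ge\theta\ge C_0\ell^3$, where $M$ is an integer and $C_0$ is a large constant. There are a random linear map with $O(M\ell^2)$ rows, independent of $\nu$, and a polynomial-time decoder with the following property. Let $Z$ be a fixed matrix of size at most $n\times n$ and total weight at most $M$. Given $\nu$, the decoder returns $\widetilde Z$ and a set of accepted lines such that, with probability at least $0.999$:*

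1. *every line of weight at most $\theta$ is accepted;*
2. *the submatrix of $\widetilde Z-Z$ on the accepted rows and columns has spectral norm at most $C\ell^{3/2}\nu\sqrt\theta$;*
3. *$\|\widetilde Z-Z\|_F\le C\ell\nu\sqrt M$.*

*The map includes a CountSketch of $Z$ with parameter $9M$.*

**Sampling.** Put $p=r/\sqrt s$, $M=\lceil200r\sqrt s\rceil$ and $h=\lceil C\ell\sqrt s\rceil$. Let $J$ contain each index independently with probability $p$. Let $G_1\in\mathbb R^{n\times8r}$ and $G_2\in\mathbb R^{n\times32r}$ be standard Gaussian. Using independent randomness, record:

- a halving sketch of $X_{\cdot,J}$ with parameters $M$ and $\theta=2\sqrt s$;
- a halving sketch of $X_{J,J}$ with parameters $M$ and $\theta=2r$;
- a CountSketch with parameter $h$ of each column of $XG_1$ and $XG_2$.

These are $O(r\sqrt s\,\ell^2)$ nonadaptive linear measurements.

**Decoding.** The decoder takes a parameter $\lambda\ge0$. Put $\nu=\lambda\sqrt{r/s}$ and $\bar\lambda=C_1\ell^{3/2}\lambda$, where $C_1$ is a large constant.

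1. Suppose $\lambda>0$. Let $J'$ consist of those $j\in J$ whose column is accepted by the first sketch and whose row and column are accepted by the second. Let $\widetilde F$ be the first estimate of $X_{\cdot,J'}$, and let $\widetilde K$ be the symmetrized second estimate of $X_{J',J'}$. Set
$$X_1=\widetilde F(\widetilde K+2p\bar\lambda I)^{\dagger}\widetilde F^\top .$$
If $\lambda=0$, read $X_{\cdot,J}$ from its CountSketch and set $X_1=X_{\cdot,J}X_{J,J}^\dagger X_{\cdot,J}^\top$.
2. By linearity, form the CountSketches of the columns of $(X-X_1)G_i$ for $i=1,2$. Decode them as in (4), add $X_1G_i$, and call the result $Y_i$.
3. Let $U$ be an orthonormal basis of the range of $Y_1$. Output $\widehat X=U(G_2^\top U)^\dagger Y_2^\top$.

Step 1 is a regularized Nyström approximation; see [16]. Step 3 is the two-sided low-rank sketch of [17]. Theorem 2 runs this scheme with $r$ and $s$ enlarged by powers of $\ell$.

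## IV. Theoretical Guarantees

### A. Sampling Operator RIP

Differences of PSD matrices need not be PSD, so we define the property directly on differences.

**Definition 1.** A linear map $\mathcal A$ satisfies RIP with constant $\delta$ if, for all $X,X'\in\Sigma_{r,s}$,

$$(1-\delta)\|X-X'\|_F^2\le\|\mathcal A(X-X')\|_2^2\le(1+\delta)\|X-X'\|_F^2 .$$

**Theorem 1.** *Assume (1).*

*(a) The dimension of $\Sigma_{r,s}$ is at most $r\sqrt s-\binom r2$, with equality when $s$ is a perfect square.*

*(b) Let $0<\delta<1$ and $m\ge C\delta^{-2}m_0$. A map with independent $\mathcal N(0,1/m)$ entries satisfies RIP with constant $\delta$ with probability at least $1-2e^{-c\delta^2m}$.*

*(c) Every linear map that satisfies RIP with constant $1/2$ has $m\ge cm_0$.*

Thus no arrangement of $q^2$ nonzero entries has more degrees of freedom than a $q\times q$ block. Under RIP, if $X\in\Sigma_{r,s}$ is measured with noise of norm at most $\varepsilon$, any member of $\Sigma_{r,s}$ that fits the data within $\varepsilon$ is within $2\varepsilon/\sqrt{1-\delta}$ of $X$. We do not claim that such a member can be found efficiently.

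### B. Main Reconstruction Error Bound

**Theorem 2.** *Assume (1). There are a random linear map with $m\le Cr\sqrt s\,\ell^8$ rows and a polynomial-time decoder with the following property. For every fixed $X\succeq0$ and $\eta\ge e_{r,s}(X)$, the decoder, given $\mathcal A(X)$ and $\eta$, returns $\widehat X$ with*

$$\|\widehat X-X\|_F\le\eta+\Big(\frac{\eta\operatorname{Tr}X}{\sqrt r}\Big)^{1/2} \tag{5}$$

*with probability at least $0.9$. In particular, each fixed $X\in\Sigma_{r,s}$ is recovered exactly with that probability.*

The two tails in $e_{r,s}$ are separate. The matrix need not be close to one that has both structures exactly.

### C. Lower Bounds

A *scheme* takes $m\ge1$ exact linear measurements and returns an estimate. It may be randomized and adaptive, may use unlimited computation, and knows all parameters.

**Theorem 3.** *Assume (1).*

*(a) Every scheme with the guarantee (5) of Theorem 2 has $m\ge cr\sqrt s/\ell$.*

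*(b) Let $m\le c\min(s,rn)/\ell$ and $0<\eta\le T/\sqrt r$. For every scheme there is $X\succeq0$ with $\operatorname{Tr}X\le T$ and $e_{r,s}(X)\le\eta$ such that, with probability at least $1/3$,*

$$\|\widehat X-X\|_F\ge c\Big(\frac{\eta T}{\sqrt r}\Big)^{1/2}\min\Big(1,\frac{r\sqrt s}{m\ell}\Big)^{1/2}. \tag{6}$$

Letting $T/\eta\to\infty$ in (6) rules out any bound proportional to $e_{r,s}(X)$ in this range of $m$.

**Corollary 1.** *Let $1/B\le\epsilon\le c$ and $n\ge CB^2$. Consider the least number of measurements that gives Frobenius error at most $\epsilon$ on $\mathcal K_B$.*

*(a) If each fixed matrix must be recovered with probability $0.9$, this number lies between $cB\epsilon^{-3}/\ell$ and $CB\epsilon^{-3}\ell^8$. The upper bound is attained nonadaptively in polynomial time.*

*(b) If one linear map and one decoder must work for all matrices, it lies between $cB^2\epsilon^{-2}$ and $CB^2\epsilon^{-2}\ell$.*

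The gap between (a) and (b) shows that Theorem 2 cannot be made uniform over all PSD matrices.

## V. Proofs

### A. Proof of Theorem 1

We first cover the model by a small number of polynomial images. The idea of describing a sparse low-rank matrix through a sparse basis appears in [12].

**Lemma 2.** *The set $\Sigma_{r,s}$ is contained in the union of the images of at most $e^{3m_0}$ polynomial maps, each of degree at most $4$ in at most $2r\sqrt s$ variables.*

*Proof.* Write $X_{ij}=\langle v_i,v_j\rangle$, and let $U_1=\{j:v_j\ne0\}$. The Gram matrix $\bar X$ of the normalized nonzero vectors satisfies

$$|U_1|^2=(\operatorname{Tr}\bar X)^2\le r\|\bar X\|_F^2\le rs .$$

Hence $|U_1|\le k$. Choose pivots $i_1,i_2,\dots$ as follows. Put

$$U_t=\{j:v_j\notin\operatorname{span}(v_{i_1},\dots,v_{i_{t-1}})\}.$$

If $U_t$ is nonempty, let $i_t$ index a sparsest row of $X_{U_t,U_t}$, and let $N_t\subseteq U_t$ be the support of that row. Then

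$$|N_t|\le\min(|U_t|,\,s/|U_t|)\le\sqrt s. \tag{7}$$

If $U_t$ is empty, put $N_t=\emptyset$. There are at most $r$ pivots. Call $(U_t,N_t)_{t\le r}$ the *type* of $X$.

There are at most $(en/k)^k$ choices of $U_1$, and then at most $r^k\le e^{r\sqrt s}$ choices of the nested sets $U_t$. Given $u=|U_t|$, the number of choices of $N_t$ is at most $2^{\sqrt s}$ if $u\le\sqrt s$. Otherwise, by (7), it is at most $(eu^2/s)^{s/u}\le e^{2\sqrt s}$. So there are at most $e^{3m_0}$ types.

Use Gram–Schmidt coordinates for the pivots. The square matrix with rows $v_{i_t}^\top$ is then lower triangular and invertible. Let $Q$ be its inverse, padded with zeros to size $r\times r$. Define $b_j\in\mathbb R^r$ by $b_j(t)=X_{i_tj}$ if $j\in N_t$, and $b_j(t)=0$ otherwise.

Let $t(j)$ be the last $t$ with $j\in U_t$, or $0$ if there is none. The vector $v_j$ is supported on the first $t(j)$ coordinates, and $b_j(t)=\langle v_{i_t},v_j\rangle$ for every $t\le t(j)$. Since $Q$ is lower triangular,

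$$v_j=\Pi_{t(j)}Qb_j, \tag{8}$$

where $\Pi_t$ keeps the first $t$ coordinates. For a fixed type, $X$ is therefore a polynomial of degree at most $4$ in $Q$ and the free entries of the $b_j$. There are at most $r^2+r\sqrt s\le 2r\sqrt s$ variables. ∎

These parametrizations can be badly conditioned. The next lemma does not depend on conditioning. It combines Warren's theorem with Dudley's random extraction argument [14, Ch. 8].

**Lemma 3.** *Let $f$ be a polynomial map of degree at most $4$ from $\mathbb R^D$ to a Euclidean space. For $0<\epsilon\le2$, every $\epsilon$-separated subset of $\{f(x)/\|f(x)\|_2:f(x)\ne0\}$ has at most $(C/\epsilon)^{2D}$ points.*

*Proof.* Suppose there are $P$ points. A Gaussian hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence some $L=D+\lceil2\pi\epsilon^{-1}\log P\rceil$ hyperplanes separate all pairs and contain none of the points.

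Warren's theorem [13] states that $L\ge D$ polynomials of degree at most $4$ in $D$ variables take at most $(16eL/D)^D$ sign vectors in $\{\pm1\}^L$. Apply it to the compositions of $f$ with the $L$ linear forms. For $z=P^{1/D}$ we get

$$z\le16e(2+2\pi\epsilon^{-1}\log z)\le C\sqrt z/\epsilon,$$

so $z\le(C/\epsilon)^2$. ∎

*Part (a).* Fix the type and the pivots. The entries $X_{i_tj}$ with $j\in N_t$ determine the Gram matrix of the pivots, hence $Q$, and hence $X$ by (8). This semialgebraic piece of $\Sigma_{r,s}$ thus has dimension at most $\sum_t|N_t|$.

Put $g_j(x)=j\sqrt x-\binom j2$. We claim that if $X_{U_t,U_t}$ has at most $x$ nonzero entries and $j\le\sqrt x$, then $|N_t|+\dots+|N_{t+j-1}|\le g_j(x)$. This is clear if $j=0$ or $U_t$ is empty.

Otherwise $d=|N_t|\le\sqrt x$, and removing the pivot removes $2d-1$ nonzero entries. By induction on $j$, the sum is at most $d+g_{j-1}(x-2d+1)$. This expression is nondecreasing for $d\le\sqrt x$, because $\sqrt{x-2d+1}\ge j-1$. At $d=\sqrt x$ it equals $g_j(x)$, which proves the claim.

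Taking $t=1$, $j=r$ and $x=s$ gives the upper bound. The rank-$r$ PSD matrices on a $\sqrt s\times\sqrt s$ block attain it.

*Part (b).* Let $\mathcal S$ be the set of normalized nonzero differences of members of $\Sigma_{r,s}$. Applying Lemma 3 to each pair of types bounds its $\epsilon$-covering number by $e^{6m_0}(C/\epsilon)^{8r\sqrt s}$. By Dudley's integral, its Gaussian width satisfies $w(\mathcal S)\le C\sqrt{m_0}$.

The matrix deviation inequality [14, Sec. 9.1] gives

$$\sup_{Z\in\mathcal S}\big|\|\mathcal A(Z)\|_2-1\big|\le C(w(\mathcal S)+u)/\sqrt m$$

with probability at least $1-2e^{-u^2}$. Take $u=c\delta\sqrt m$.

*Part (c).* For $Y\in\mathbb R^{r\times(\lfloor\sqrt s\rfloor-r)}$, both matrices $[I,\pm Y]^\top[I,\pm Y]$, padded with zeros, belong to $\Sigma_{r,s}$. Their differences form a linear space of dimension at least $r\sqrt s/2$. So $m\ge r\sqrt s/2$.

Next put $d=\lfloor\sqrt{s/r}/2\rfloor$ and $k'=\min(rd,n-1)$, so that $\max(2,k/4)\le k'\le k$. Let $x\in\mathbb R^n$ be $k'$-sparse with $x_1=0$. Split its support into $r$ groups of size at most $d$. In $\mathbb R^r$, put $v_j=x_je_a$ for $j$ in group $a$, put $v_1=\pm(1,\dots,1)$, and let the other vectors vanish.

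Both Gram matrices have at most $1+2rd+rd^2\le s$ nonzero entries, and their difference is $2(e_1x^\top+xe_1^\top)$. Thus $\mathcal A$ induces a map on $\mathbb R^{n-1}$ with the usual RIP of order $k'$ and constant $1/2$. Such a map needs at least $ck'\log(e(n-1)/k')$ rows [3, Cor. 10.8]. The two bounds together give $m\ge cm_0$. ∎

### B. Proof of Theorem 2

We first analyze the scheme of Section III for parameters with $C_0\ell^3\le r\le\min(\sqrt s,n)$. Condition (1) is not needed for this step. Put $T=\operatorname{Tr}X$ and assume

$$\lambda\ge\frac{\tau_r(X)}r+\frac{\sigma_s(X)}{\sqrt{rs}}. \tag{9}$$

We will show that, with probability at least $0.9$,

$$\|\widehat X-X\|_F\le C\Delta,\qquad \Delta=\sqrt{\bar\lambda T}+\bar\lambda\sqrt r. \tag{10}$$

Let $V=X^{1/2}$ have rows $v_i^\top$. Assume $\lambda>0$ in the first two steps.

#### 1) The Sampled Columns Control Most Rows

Put $w_{ij}=\min(|X_{ij}|/\nu,1)$ and $d_i=\sum_jw_{ij}$. By (9),

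$$\sum_id_i\le s+\sigma_s(X)/\nu\le2s .$$

So $\mathcal I=\{i:d_i\le\sqrt s\}$ omits at most $2\sqrt s$ indices. By the inequalities of Markov and Chernoff, with probability at least $0.989$,

$$\sum_{j\in J}d_j\le M,\qquad \sum_{j\in J}w_{ij}\le2r\quad\text{for all }i\in\mathcal I. \tag{11}$$

We now use a regularized form of the row reweighting of Cohen et al. [15]. Put $\alpha=p/(C_2\ell)$ with $C_2$ large. For $\omega\in(0,1]^{\mathcal I}$, put $S=\lambda I+\sum_{i\in\mathcal I}\omega_iv_iv_i^\top$. Choose $\omega$ to minimize

$$\log\det S-\alpha\sum_{i\in\mathcal I}\log\omega_i .$$

A minimizer exists because the function tends to infinity when any $\omega_i$ tends to $0$. The optimality conditions say that $\pi_i=\omega_iv_i^\top S^{-1}v_i$ is at most $\alpha$, with equality whenever $\omega_i<1$.

Since $S-\lambda I\preceq X$,

$$\sum_i\pi_i\le\operatorname{Tr}\big(X(X+\lambda I)^{-1}\big)\le r+\tau_r(X)/\lambda\le2r .$$

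Hence $\mathcal L=\{i\in\mathcal I:\omega_i=1\}$ omits at most $2\sqrt s+2r/\alpha\le h$ indices. This set is deterministic and is used only in the analysis.

The matrix Chernoff bound [18, Thm. 1.1] states that a sum of independent $n\times n$ PSD matrices of norm at most $\gamma$, with mean $I$, dominates $I/2$ except with probability $ne^{-1/(8\gamma)}$. Apply it to

$$S^{-1/2}\Big(\lambda I+\frac1p\sum_{j\in J\cap\mathcal I}\omega_jv_jv_j^\top\Big)S^{-1/2}$$

with $\gamma=\alpha/p$, splitting the deterministic term into small pieces. With probability at least $0.999$,

$$V_{\mathcal L}^\top V_{\mathcal L}\preceq S\preceq2\lambda I+\frac2p\sum_{j\in J\cap\mathcal I}v_jv_j^\top. \tag{12}$$

#### 2) The Residual Is Nearly Joint-Sparse

By (11), Lemma 1 applies to both halving sketches. It gives $J'\supseteq J\cap\mathcal I$, and the first sketch accepts every row in $\mathcal L$. Put $F=X_{\cdot,J'}$, $K=X_{J',J'}$, $E=\widetilde F-F$ and $\mu=p\bar\lambda$. For large $C_1$, Lemma 1 also gives

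$$\|\widetilde K-K\|\le\mu,\qquad\|E_{\mathcal L}\|\le\bar\lambda\sqrt p,\qquad\|E\|_F\le\bar\lambda\sqrt{pr}. \tag{13}$$

Write $\widetilde K+2\mu I=K+D$, so that $\mu I\preceq D\preceq3\mu I$. Put

$$R=(K+D)^{-1},\qquad H=(I+V_{J'}^\top D^{-1}V_{J'})^{-1}\preceq I .$$

The Woodbury identity gives

$$X-FRF^\top=VHV^\top,\qquad FR=VHV_{J'}^\top D^{-1}.$$

By (12), $V_{\mathcal L}^\top V_{\mathcal L}\preceq6\bar\lambda H^{-1}$, so $\|V_{\mathcal L}H^{1/2}\|\le\sqrt{6\bar\lambda}$. By the definition of $H$, we have $\|H^{1/2}V_{J'}^\top D^{-1}\|\le\mu^{-1/2}$. Since $\|V\|_F^2=T$, it follows that

$$\|(X-FRF^\top)_{\mathcal L}\|_F\le\sqrt{6\bar\lambda T},\qquad \|F_{\mathcal L}R\|\le\sqrt{6/p},\qquad\|FR\|_F\le\sqrt{T/\mu}.$$

Now expand $X_1=(F+E)R(F+E)^\top$ and use (13):

$$\begin{aligned}\|(X-X_1)_{\mathcal L}\|_F&\le\sqrt{6\bar\lambda T}+\|E_{\mathcal L}\|\,\|FR\|_F+\|F_{\mathcal L}R\|\,\|E\|_F+\|E_{\mathcal L}\|\,\|E\|_F/\mu\\&\le(1+\sqrt6)\Delta.\end{aligned} \tag{14}$$

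#### 3) The Case $\lambda=0$

Here $X\in\Sigma_{r,s}$. With probability at least $0.99$, the matrix $X_{\cdot,J}$ has at most $M$ nonzero entries and its CountSketch returns it exactly. Then $X_1=V\Pi V^\top$, where $\Pi$ projects onto $\operatorname{span}\{v_j:j\in J\}$. Let $\mathcal L$ index the vectors in this span. The rows of $X_1$ in $\mathcal L$ are exact.

The standard matroid sampling argument [19] bounds the number of other rows:

$$\mathbb E|\mathcal L^c|\le\frac1p\,\mathbb E\,\big|\{i\in J:v_i\notin\operatorname{span}(v_j:j\in J\setminus\{i\})\}\big|\le\frac rp=\sqrt s .$$

The second inequality holds because the counted vectors are linearly independent. So with probability at least $0.98$, (14) holds with $\Delta=0$ and $|\mathcal L^c|\le h$.

#### 4) Recovery of the Remaining Rows

Condition on the preceding events. By (4) and (14), $Y_i=XG_i+N_i$ with

$$\|N_i\|_F\le5\|(X-X_1)_{\mathcal L}G_i\|_F\le C\sqrt r\,\Delta .$$

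Here and below, Frobenius norms of Gaussian products are bounded by Markov's inequality, each with failure probability at most $0.01$.

Let $W$ contain the leading $\min(2r,n)$ eigenvectors of $X$, and put $X'=X(I-WW^\top)$. Then $\|X'\|_F\le\tau_r(X)/\sqrt r\le\Delta$.

An $a\times b$ standard Gaussian matrix with $a\ge b$ has least singular value at least $\sqrt a-\sqrt b-u$, except with probability $e^{-u^2/2}$ [3, Ch. 9]. So, except with probability $e^{-cr}$, the matrix $W^\top G_1$ has full row rank and $\|(W^\top G_1)^\dagger\|\le r^{-1/2}$. The identity

$$Y_1(W^\top G_1)^\dagger W^\top=X-X'+(X'G_1+N_1)(W^\top G_1)^\dagger W^\top$$

then shows that $\|(I-UU^\top)X\|_F\le C\Delta$.

The matrix $U$ has at most $8r$ columns and is independent of $G_2$. Likewise, $G_2^\top U$ has full column rank and $\|(G_2^\top U)^\dagger\|\le r^{-1/2}$, except with probability $e^{-cr}$. Finally,

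$$\widehat X=UU^\top X+U(G_2^\top U)^\dagger\big(G_2^\top(I-UU^\top)X+N_2^\top\big),$$

which proves (10). All the failure probabilities sum to less than $0.1$.

#### 5) Choice of Parameters

Given $r,s,\eta$ as in the theorem, put $\kappa=\lceil C\ell^3\rceil$. If $\kappa r>n$, measure all $n^2\le\kappa^2r\sqrt s$ entries. Otherwise run the scheme with parameters $(\kappa r,\kappa^2s)$ and $\lambda=\eta/(\kappa\sqrt r)$. Condition (9) holds for these parameters, and (10) bounds the error by

$$C'\ell^{3/2}\kappa^{-1/2}\Big(\eta+(\eta T/\sqrt r)^{1/2}\Big),$$

where $C'$ does not depend on $\kappa$. A large constant in $\kappa$ gives (5). The number of measurements is $O(\kappa^2r\sqrt s\,\ell^2)=O(r\sqrt s\,\ell^8)$. ∎

### C. Proof of Theorem 3

One family of matrices gives all the randomized lower bounds. The channel capacity argument follows Price and Woodruff [20].

**Lemma 4.** *Let $1\le\rho\le N$ be integers with $\rho+N\le n$ and $\rho N\ge C_3m\ell$, where $C_3\ge36$ is a large constant. Let $a,b>0$. For every scheme with $m$ measurements there is a PSD matrix $X$, supported on a principal block split into parts of sizes $\rho$ and $N$, such that*

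$$\|X_{11}\|_1\le2a^2\rho,\quad\|X_{12}\|_1\le2ab\rho N,\quad\|X_{22}\|_1\le201b^2N^2\sqrt\rho,\quad\operatorname{Tr}X_{22}\le2b^2\rho N,$$

*and the error exceeds $ab\sqrt{\rho N}/2$ with probability at least $1/3$. If $a=b=1$, then also $\tau_\rho(X)\le1/N$.*

*Proof.* Put $d=\rho+N$ and $\delta=d^{-3}/20$. Let $Y$ be uniform on $\{\pm1\}^{\rho\times N}$. Let $W$ be an independent standard Gaussian in the Euclidean space of symmetric $d\times d$ matrices. Put

$$Z_0=[I,Y]^\top[I,Y],\qquad Q=\delta(W+10dI),\qquad X=D(Z_0+Q)D,$$

where $D=\operatorname{diag}(aI_\rho,bI_N)$.

We have $\mathbb E\|W\|_F^2\le d^2$ and $\mathbb E\|Y^\top Y\|_1\le2N^2\sqrt\rho$. So, with probability at least $0.98$, both $0\preceq Q\preceq d^{-2}I$ and $\|Y^\top Y\|_1\le200N^2\sqrt\rho$ hold. In that case $\|Q\|_1\le1$ and $\operatorname{Tr}Q\le1/N$, and $X$ is PSD and satisfies all the stated norm bounds.

Fix the scheme's own randomness, and do not condition on this event. The measurements are linear functionals of $Z_0+Q$. We may orthonormalize them in the order in which they are chosen, discarding redundant ones. Given $Y$ and the earlier answers, each new answer then contains fresh $\mathcal N(0,\delta^2)$ noise. Since $\|Z_0\|_F\le d^2$, the mutual information between $Y$ and all the answers is at most

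$$\tfrac m2\log(1+d^4/\delta^2)\le Cm\ell .$$

A fixed sign matrix is within Hamming distance $\rho N/4$ of $Y$ with probability at most $e^{-\rho N/8}$. By Fano's inequality, reaching that distance with probability $1/2$ requires mutual information at least $\rho N/16-\log2$. This is impossible when $C_3$ is large.

So with probability at least $1/2$, rounding $\widehat X_{12}$ to signs gives more than $\rho N/4$ mistakes. When $Q\preceq d^{-2}I$ is PSD, each mistake contributes at least $ab(1-d^{-2})\ge\frac34ab$ to the error in that entry. Symmetrizing $\widehat X$ does not increase its error, so we may assume that each mistake occurs in both off-diagonal blocks. The squared error then exceeds $2\cdot\frac9{16}a^2b^2\rho N/4>a^2b^2\rho N/4$.

The norm bounds and the error bound therefore hold together with probability at least $0.48$. Averaging yields a fixed $X$ as claimed. ∎

*Part (a).* Take $\rho=r$, $N=\lfloor\sqrt s/2\rfloor$ and $a=b=1$, and suppose that $rN\ge C_3m\ell$. The matrix of Lemma 4 has at most $s$ nonzero entries and trace at most $4rN$. It also satisfies $e_{r,s}(X)\le\eta$ for $\eta=1/(N\sqrt r)$. With this $\eta$, the right side of (5) is at most $3$. But the error exceeds $\sqrt{rN}/2\ge3$ with probability at least $1/3$, a contradiction.

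*Part (b).* Take $\rho=r$ and

$$N=\Big\lceil\max\Big(\frac{C_3m\ell}r,\frac{\sqrt s}4\Big)\Big\rceil,\qquad a^2=\frac T{4r},\qquad b^2=\frac{\eta\sqrt{s/r}}{209N^2}.$$

By (1) and the bound on $m$, we have $r\le N$, $2N\le n$ and $3rN\le s$. At most $s$ nonzero entries lie outside $X_{22}$, so $\sigma_s(X)\le\|X_{22}\|_1$. The $r$ largest eigenvalues sum to at least $\operatorname{Tr}X_{11}$, so $\tau_r(X)\le\operatorname{Tr}X_{22}$. Using $N\ge\sqrt s/4$, we get

$$e_{r,s}(X)\le209b^2N^2\sqrt{r/s}=\eta,\qquad\operatorname{Tr}X\le\frac T2+\frac{8\eta\sqrt r}{209}\le T .$$

With probability at least $1/3$, the squared error exceeds

$$\frac{a^2b^2rN}4=c\,\frac{\eta T}{\sqrt r}\cdot\frac{\sqrt s}N .$$

This gives (6). ∎

### D. Proof of Corollary 1

*Part (a).* For the upper bound, take $r=\lceil16/\epsilon^2\rceil$ and $s=\lceil\max(B^2r,16r^2)\rceil$. Condition (1) holds, and $r\sqrt s\le CB\epsilon^{-3}$. Every $X\in\mathcal K_B$ has $e_{r,s}(X)\le2/\sqrt r$, so (5) gives error at most $4/\sqrt r\le\epsilon$.

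For the lower bound, let $c_1$ be a small constant, and take

$$\rho=\lfloor c_1/\epsilon^2\rfloor,\qquad N=\lfloor c_1B/\epsilon\rfloor,\qquad a^2=\frac1{4\rho},\qquad b^2=\frac1{4\rho N}.$$

Then $1\le\rho\le N$ and $\rho+N\le n$. If $\rho N\ge C_3m\ell$, Lemma 4 gives a matrix with $\operatorname{Tr}X\le1$ and $\|X\|_1\le52N/\sqrt\rho\le B$. Its error exceeds $1/(8\sqrt\rho)>\epsilon$ with probability at least $1/3$. Hence $m\ge cB\epsilon^{-3}/\ell$.

*Part (b).* The upper bound is the usual guarantee for $\ell_1$ minimization: $O(s\ell)$ measurements give error at most $C\|X\|_1/\sqrt s$ for all $X$ [3].

The lower bound adapts the projection argument of [21]. Suppose that $m\le cB^2\epsilon^{-2}$. In the space of symmetric matrices, let $P$ project onto $(\ker\mathcal A)^\perp$. Some element $E$ of the standard orthonormal basis has $\|PE\|_F^2\le2m/n^2\le1/2$. Put $W=PE$.

Split $E=E_+-E_-$ and $W=W_+-W_-$ into their positive and negative spectral parts, and set $X_\pm=3\epsilon(E_\pm+W_\mp)$. These matrices are PSD and satisfy

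$$\operatorname{Tr}X_\pm\le3\epsilon\big(1+\sqrt{2m/n}\big)\le1,\qquad\|X_\pm\|_1\le3\epsilon\big(\sqrt2+\sqrt{2m}\big)\le B .$$

Their difference $3\epsilon(E-W)$ lies in $\ker\mathcal A$ and has norm at least $3\epsilon/\sqrt2>2\epsilon$. No decoder is within $\epsilon$ of both. ∎

## VI. The Halving Sketch

It remains to prove Lemma 1. Sparse recovery discards small entries, and the discarded part can have a large spectral norm. We instead repeatedly delete half of the remaining entries at random and double the others, which turns the error into a sum with random signs. The construction combines nested subsampling [22], unbiased matrix sparsification [23] and the trimming of heavy lines [24].

### A. Sampling and Decoding

Put $t_*=\lceil20\log_2n\rceil$. Let $\xi_1,\dots,\xi_{t_*}$ be independent matrices of uniform random signs, and let $\circ$ denote the entrywise product. Let $P_0$ be the all-ones matrix, and put $P_t=P_{t-1}\circ(1+\xi_t)$. For $0\le t<t_*$, record an independent CountSketch of $P_t\circ Z$ with parameter $9M$. This takes $O(M\ell^2)$ measurements.

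Put $Z_0=Z$. In round $t$, compute the CountSketch estimate of $Z_t$, soft-threshold it at level $\nu$, and call the result $A_t$. Define

$$R_t=Z_t-A_t,\qquad Z_{t+1}=(1+\xi_{t+1})\circ R_t .$$

The decoder knows $Z_t-P_t\circ Z$, so it can form the sketch of $Z_t$ by linearity. Moreover, $Z_t$ is independent of the $t$-th CountSketch.

For a set $\Gamma$ of entries, write $|A|(\Gamma)=\sum_{(i,j)\in\Gamma}|A_{ij}|$. The decoder outputs $\widetilde Z=\sum_{0\le t<t_*}A_t$. It accepts a line $\Gamma$ if $\sum_{1\le t<t_*}|A_t|(\Gamma)\le9\theta\nu$.

### B. Proof of Lemma 1

We argue round by round, conditioning on the success of the earlier rounds. Each estimate below fails with conditional probability at most $n^{-\beta}$. There are $O(n\ell)$ estimates, so a large $\beta$ gives the stated probability.

Suppose that $Z_t$ has total weight at most $9M$, as $Z_0$ does. Then at most $9M$ entries have magnitude at least $\nu$, and the others have squared norm at most $9M\nu^2$. By (3), the estimate is within $\nu$ of $Z_t$ in every entry. After soft thresholding, each entry of $A_t$ lies between $0$ and the corresponding entry of $Z_t$. Hence, entrywise,

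$$|Z_t|=|A_t|+|R_t|,\qquad|R_t|\le2\nu. \tag{15}$$

Let $\Gamma$ be a line or the set of all entries. Define

$$\phi_0(\Gamma)=\frac{|R_0|(\Gamma)}\nu,\qquad\phi_t(\Gamma)=\frac1\nu\Big(|Z_t|(\Gamma)+\sum_{1\le u<t}|A_u|(\Gamma)\Big)\quad(t\ge1).$$

By (15), $\phi_0(\Gamma)$ is at most twice the weight of $\Gamma$ in $Z$. Also $|R_t|(\Gamma)\le\nu\phi_t(\Gamma)$, and

$$\phi_{t+1}(\Gamma)-\phi_t(\Gamma)=\frac1\nu\sum_{(i,j)\in\Gamma}(\xi_{t+1})_{ij}\,|(R_t)_{ij}| .$$

The squared coefficients of this sum add up to at most $2\phi_t(\Gamma)$. Hoeffding's inequality bounds its magnitude by $C\sqrt{\ell\phi_t(\Gamma)}$, so $\sqrt{\phi_t(\Gamma)}$ changes by at most $C\sqrt\ell$ per round. Since $\theta\ge C_0\ell^3$, any two rounds $t,u$ reached so far satisfy

$$\big|\sqrt{\phi_t(\Gamma)}-\sqrt{\phi_u(\Gamma)}\big|\le\sqrt\theta. \tag{16}$$

For the set of all entries, (16) gives $\|Z_{t+1}\|_1/\nu\le(\sqrt{2M}+\sqrt\theta)^2\le9M$. This continues the induction.

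By (15), $Z_t$ is supported within the support of $P_t$. Except with probability $n^22^{-t_*}$, we have $P_{t_*}=0$, and hence $Z_{t_*}=0$. Summing the relations $Z_{t+1}=Z_t-A_t+\xi_{t+1}\circ R_t$ gives

$$\widetilde Z-Z=\sum_{0\le t<t_*}\xi_{t+1}\circ R_t. \tag{17}$$

The acceptance test is now $\phi_{t_*}(\Gamma)\le9\theta$. A line of weight at most $\theta$ has $\phi_0(\Gamma)\le2\theta$, so it passes by (16). This proves claim 1.

We also have $\|R_t\|_F^2\le2\nu\|R_t\|_1\le18\nu^2M$. Together with (17), this proves claim 3.

For claim 2, obtain $R_t'$ from $R_t$ by setting to zero every line with $|R_t|(\Gamma)>16\theta\nu$. This matrix is independent of $\xi_{t+1}$, and each of its lines has squared Euclidean norm at most $32\theta\nu^2$.

For a fixed matrix $R$ of size at most $n\times n$ whose lines have Euclidean norm at most $\varsigma$, the Rademacher series bound [18, Thm. 1.5] states that

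$$\Pr(\|\xi\circ R\|\ge u)\le2n\,e^{-u^2/(2\varsigma^2)} .$$

Thus $\|\xi_{t+1}\circ R_t'\|\le C\nu\sqrt{\theta\ell}$ in every round. By (16), an accepted line has $\phi_t(\Gamma)\le16\theta$ for all $t$. So $R_t'$ agrees with $R_t$ on the accepted submatrix, and summing over $t$ in (17) proves claim 2. ∎

## VII. Conclusion

For $4r\le\sqrt s\le n$, the extension proposed in [1] has sampling rate $r\sqrt s$ up to logarithms, the same as if the nonzero entries formed a single block. We determined the cost of restricted isometry up to constants. With designed noiseless measurements, a polynomial-time decoder reaches this rate for each fixed matrix. When this rate is polynomially smaller than $\min(s,rn)$, the error must depend on the square root of the approximation errors, and the guarantee of Theorem 2 cannot in general be made uniform.

We have not optimized the logarithmic factors in Theorem 2. It remains open whether a polynomial-time decoder can recover all of $\Sigma_{r,s}$ from one operator with $O(m_0)$ rows, stably under measurement noise.

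## References

[1] M. Golbabaee and P. Vandergheynst, "Compressed sensing of simultaneous low-rank and joint-sparse matrices," arXiv:1211.5058, 2012.

[2] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[4] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

[5] S. Bahmani and J. Romberg, "Sketching for simultaneously sparse and low-rank covariance matrices," arXiv:1510.01670, 2015.

[6] S. Foucart, R. Gribonval, L. Jacques and H. Rauhut, "Jointly low-rank and bisparse recovery: questions and partial answers," arXiv:1902.04731, 2019.

[7] M. Kliesch, S. J. Szarek and P. Jung, "Simultaneous structures in convex signal recovery – revisiting the convex combination of norms," arXiv:1904.07893, 2019.

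[8] E. Richard, G. Obozinski and J.-P. Vert, "Tight convex relaxations for sparse matrix factorization," *NIPS*, 2014.

[9] A. d'Aspremont, L. El Ghaoui, M. I. Jordan and G. Lanckriet, "A direct formulation for sparse PCA using semidefinite programming," *SIAM Review*, 2007.

[10] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," arXiv:2512.22714, 2025.

[11] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *Theoret. Comput. Sci.*, 2004.

[12] A. Golovnev, O. Regev and O. Weinstein, "The minrank of random graphs," *IEEE Trans. Inf. Theory*, 2018.

[13] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

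[16] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *NIPS*, 2017.

[17] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, 1998.

[20] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," *FOCS*, 2011.

[21] A. Cohen, W. Dahmen and R. DeVore, "Compressed sensing and best k-term approximation," *J. Amer. Math. Soc.*, 2009.

[22] P. Indyk and D. P. Woodruff, "Optimal approximations of the frequency moments of data streams," *STOC*, 2005.

[23] D. Achlioptas and F. McSherry, "Fast computation of low-rank matrix approximations," *J. ACM*, 2007.

[24] R. H. Keshavan, A. Montanari and S. Oh, "Matrix completion from a few entries," *IEEE Trans. Inf. Theory*, 2010.
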